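\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\val}{val}

\title{On the Number of Cases in a Flexible Basis of Rotation Invariants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planar pattern with one moment of each type $1,\dots,N$ has $2N-1$ degrees of freedom up to rotation. Flusser's basis encodes them in $2N-1$ real invariants, but fails when its reference moment vanishes. Flexible bases repair this by distinguishing cases. We ask how many cases are needed if the features must be continuous and discriminative within each case. Schemes that rotate the pattern into a standard position, such as the B\'ezout maps of Karella et al., need at least $N/2$ cases. We construct a scheme with $2N-1$ features and only $\log_2N+O(1)$ cases, selected by which moments vanish. When cases are selected in this way, we prove that $\log_2N-\log_2\log_2N-O(1)$ are necessary, and that with $q$ cases the least number of surplus features is $\Theta(N/2^q)$, provided $2^q\le N/(16\log_2N)$. When arbitrary continuous invariant tests are allowed, $2N-1$ features still require $\log_2N-2$ cases for infinitely many $N$, $(\frac12-o(1))\log_2N$ cases for a set of $N$ of density one, and $\Omega((\log N/\log\log N)^{1/3})$ cases for all large $N$.
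\end{abstract}

Rotation invariants are expected to discard the orientation of a pattern and nothing else, using as few numbers as possible. Flusser's basis~\cite{flusser} does so by measuring every phase against a reference moment of type $1$. For patterns on which this moment vanishes, the flexible basis of Bujack and Flusser~\cite{bujack} switches to another reference.

Karella et al.~\cite{karella} bring these ideas to $\mathrm{SE}(2)$-invariant networks and give two ways of covering all patterns. Their B\'ezout map is short, but is chosen after seeing which moments vanish. Their minimal discriminative map needs no such knowledge, but has $N^2$ real features for $N$ nontrivial moments. Generic projection reduces that number to about $4N$~\cite{dym}, which is still twice the number of degrees of freedom. This raises the question of how much case distinction is needed to remove the surplus.

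We give three results. First, we construct a \textbf{flexible basis with $\log_2N+O(1)$ cases}, exponentially fewer than normalization can achieve (Theorem~\ref{thm:upper}). Second, for cases selected by vanishing moments, we prove a \textbf{matching trade-off}: up to constant factors, each further case halves the surplus until it is logarithmic in $N$ (Theorem~\ref{thm:support}). Third, we prove a \textbf{lower bound for arbitrary continuous tests}, which meets the construction up to an additive constant for infinitely many $N$ (Theorem~\ref{thm:general}).

\section{Background: Flexible Maps and Their Cases}

\subsection{Moments, Cases, and Bases}
We identify a pattern with its moments $m=(m_1,\dots,m_N)\in\C^N$, on which rotations act by
\[
(g_\theta\odot m)_k=e^{\ii k\theta}m_k .
\]
The moment $m_0$ is already invariant and is omitted. A function has \textbf{type} $k$ if $g_\theta$ multiplies it by $e^{\ii k\theta}$. An invariant map is \textbf{discriminative} on a set if it separates the orbits in that set. A pattern is \textbf{asymmetric} if only the identity fixes it, that is, if the types of its nonzero moments have greatest common divisor $1$. For $T\subseteq[N]=\{1,\dots,N\}$, let $V_T$ be the coordinate subspace of patterns supported in $T$. We write $\log$ for $\log_2$.

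A \textbf{flexible map} with $q$ cases and $n$ features consists of closed invariant sets
\[
\C^N=Y_0\supseteq Y_1\supseteq\dots\supseteq Y_q=\emptyset
\]
and, on each \textbf{case} $Y_{s-1}\setminus Y_s$, a continuous, invariant and discriminative map $\Phi_s$ to $\R^n$. Empty cases are allowed. Composing the $\Phi_s$ with homeomorphisms onto disjoint open slabs gives a single, generally discontinuous, map $\C^N\to\R^n$ that separates all orbits. We call the flexible map \textbf{support-based} if every $Y_s$ is a union of coordinate subspaces. The case then depends only on which moments vanish, as for the B\'ezout maps.

The general definition covers every binary decision tree with $q$ leaves whose nodes test $f=0$ or $f\ge0$, where $f$ is a continuous invariant function on the inputs reaching that node. Indeed, each test splits these inputs into a relatively open and a relatively closed part, and we list the leaves by always visiting the open part first.

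The first nonempty case is open in $\C^N$, and the asymmetric orbits form a dense manifold of dimension $2N-1$. Hence $n\ge 2N-1$ by invariance of domain. We call $n-(2N-1)$ the \textbf{surplus}, and a flexible map with surplus zero a \textbf{flexible basis}.

\subsection{Normalization Needs Linearly Many Cases}
If $\gcd T=d$, write $d=\sum_{k\in T}a_kk$. The \textbf{B\'ezout normalizer} of $T$ is $u=\prod_{k\in T}m_k^{a_k}$, where we replace negative powers by powers of $\overline{m_k}$. It is a polynomial of type $d$. On patterns with support $T$, the B\'ezout map $m_k(\bar u/|u|)^{k/d}$ of~\cite{karella} returns the moments of a rotated copy of $m$. For $u=m_1$ this is Flusser's basis, which has $2N-1$ real features. Every proper support needs at most $2N-2$ features. Listing the supports by decreasing size therefore gives a support-based flexible basis for every $N$.

All our lower bounds use the following family of patterns.

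\begin{lemma}\label{lem:sphere}
Let $T\subseteq[N]$ and $j\ge0$ satisfy $|T|-j>N/2$. There is a continuous map $\gamma:S^{2j+1}\to V_T$ with $\gamma(e^{\ii\theta}z)=g_\theta\odot\gamma(z)$ whose values have at most $j$ vanishing moments in $T$. All patterns in $V_T$ with this last property are asymmetric.
\end{lemma}
\begin{proof}
For $k\in T$ put $\gamma(z)_k=(z_0+z_1k+\dots+z_jk^j)^k$. A nonzero polynomial of degree at most $j$ has at most $j$ roots. More than $N/2$ elements of $[N]$ cannot share a prime factor.
\end{proof}

\begin{proposition}\label{prop:normalize}
Suppose that on the asymmetric patterns of each case there is a continuous function $u_s$ of type $1$ and modulus $1$. Then $q\ge\lceil N/2\rceil$.
\end{proposition}
\begin{proof}
Take $T=[N]$ and $j=\lceil N/2\rceil-1$ in Lemma~\ref{lem:sphere}, and let $Z_s=\gamma^{-1}(Y_s)$. The function $\operatorname{dist}(z,Z_s)\,u_s(\gamma(z))$, set to zero on $Z_s$, is continuous and odd on $Z_{s-1}$. Here the distance to the empty set is taken to be $1$. Extend this function to the sphere and take its odd part. The $q$ resulting complex functions have no common zero, so $2q\ge2j+2$ by the Borsuk--Ulam theorem.
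\end{proof}

\section{Building Flexible Bases with Few Cases}
To get below Proposition~\ref{prop:normalize}, one case must use many normalizers without choosing among them. This costs extra features. However, a pattern reaches a late case only if many of its moments vanish, and the features saved on those moments can pay for more normalizers. The savings then grow geometrically.

\subsection{Sharing Features among Normalizers}
\begin{lemma}\label{lem:share}
Let $R\subseteq[N]$ and $t\ge1$. Let $A\subseteq V_R$ be an invariant semialgebraic set of patterns with at most $t$ nonzero moments. Assume that all patterns in $A$ are asymmetric, or that $R=[N]$. Then $A\times V_{[N]\setminus R}$ has a continuous, semialgebraic, invariant and discriminative map with
\[
n=4t-1+2(N-|R|)
\]
features. If $R=[N]$, the features can be taken polynomial.
\end{lemma}
\begin{proof}
Let $h$ list generators of the real invariant polynomials on $V_R$. They separate orbits because the group is compact. Let $u_1,\dots,u_J$ be B\'ezout normalizers of all subsets of $R$ with greatest common divisor $1$. For $k\notin R$ and $a\in A$, let $e_k(a)\in\C^J$ be the unit vector in the direction of the nonzero vector $(\overline{u_i(a)}^{\,k})_i$. It has type $-k$.

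Let $\pi(a)$ be the orthogonal projection of $\bigoplus_{k\notin R}\C^J$ onto $\bigoplus_{k\notin R}\C e_k(a)$, and put $H(a)=(h(a),\pi(a))$. We use Euclidean norms on all entries. For $\varepsilon>0$ define
\[
F(a,w)=\Bigl(H(a),\ \frac{\varepsilon}{\sqrt{1+|w|^2}}\,\bigl(w_ke_k(a)\bigr)_{k\notin R}\Bigr).
\]
This map is invariant. If two inputs have the same image, we may rotate one so that their $a$-parts agree, and then their $w$-parts agree too. So $F$ is discriminative. For $R=[N]$ it is just $h$.

It remains to reduce the dimension. The set $H(A)$ has dimension at most $2t-1$. Therefore the closure $\mathcal C$ of
\[
\bigl\{(\lambda(H(a)-H(a')),v):\ a,a'\in A,\ \lambda\in\R,\ v\in\operatorname{im}\pi(a)\bigr\}
\]
is a semialgebraic cone of dimension at most $n$. It does not depend on $\varepsilon$. Its unit vectors form a compact set of dimension at most $n-1$, while killing a given unit vector imposes $n$ conditions on a linear map to $\R^n$. So a generic linear map $\Lambda$ to $\R^n$ satisfies $|\Lambda z|\ge\kappa|z|$ on $\mathcal C$ for some $\kappa>0$. Choose $\varepsilon$ with $\varepsilon\|\Lambda\|<\kappa$.

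For two values $(H,v)$ and $(H',v')$ of $F$, with projections $\pi$ and $\pi'$, we have
\[
(H-H',v-v')=z+\bigl(0,(\pi-\pi')v'\bigr),\qquad z=(H-H',\,v-\pi v')\in\mathcal C .
\]
The last summand has norm at most $\varepsilon|H-H'|\le\varepsilon|z|$. If $\Lambda$ kills the left side, then $\kappa|z|\le\varepsilon\|\Lambda\||z|$. Thus $z=0$ and the two values coincide. Hence $\Lambda F$ is discriminative.
\end{proof}

\subsection{A Polynomial Basis}
We first show the mechanism with features that are explicit in every case but the last.

\begin{proposition}\label{prop:poly}
For $N\ge2$ there is a support-based flexible basis with polynomial features and at most $\log_{7/6}N+3$ cases.
\end{proposition}
\begin{proof}
The first case is $m_1\ne0$, with features $|m_1|^2$ and $m_k\overline{m_1}^{\,k}$ for $k\ge2$. From now on $m_1=0$. Put $u_i=m_{2i+1}\overline{m_{2i}}$ for $1\le i\le I=\lfloor(N-1)/2\rfloor$. These functions have type $1$.

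Consider the case in which $u_1=\dots=u_a=0$ and $(v_1,\dots,v_t)=(u_{a+1},\dots,u_{a+t})\ne0$. Partition $\{2,\dots,N\}$ into blocks $B_1,\dots,B_{N-1-a}$, namely the pairs $\{2i,2i+1\}$ with $i\le a$ and singletons. Use the invariants
\[
|m_{2i}|^2-|m_{2i+1}|^2\quad(i\le a),\qquad
G_l=\sum_{\substack{i\le i'\\ i+i'=l}}\bar v_iv_{i'},\qquad
F_l=\sum_{h+i=l}\ \sum_{k\in B_h}m_k\bar v_i^{\,k}.
\]
Let $v_{i_0}$ be the first nonzero entry of $v$. The first nonzero $G_l$ is $G_{2i_0}=|v_{i_0}|^2$. Rotate the pattern so that $v_{i_0}>0$. Then the values $G_{i_0+i}$ determine the entries $v_i$, $i>i_0$, one after another. Next, the values $F_{h+i_0}$ determine the sums $\sum_{k\in B_h}m_kv_{i_0}^k$ and the moments of $B_h$ one block after another. For the last point, a pair has at most one nonzero moment, and the first invariant tells which. So the features are discriminative.

Since $G_2$ is real, the number of real features is at most
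\[
a+(4t-3)+2(N-2-a+t)=2N-7-a+6t .
\]
We may thus take $t=\min\{1+\lfloor a/6\rfloor,\,I-a\}$, starting from $a=0$. Until $a$ reaches $I$, each case multiplies $a+1$ by at least $7/6$. In the last case $m_1$ and all $u_i$ vanish, so at most $\lfloor N/2\rfloor$ moments are nonzero. Lemma~\ref{lem:share} with $R=[N]$ handles it with at most $2N-1$ features.
\end{proof}

\subsection{Doubling the Savings in Every Case}
The growth factor improves from $7/6$ to nearly $2$ if the reference types rarely share a prime factor.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that for all $N,q\ge1$ there is a support-based flexible map with $q$ cases, semialgebraic features, and surplus at most $CN/2^q$. In particular, there is a support-based flexible basis with $\log N+O(1)$ cases.
\end{theorem}

The proof is in Appendix~\ref{app:upper}.

\section{Lower Bounds on the Number of Cases}
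For support-based maps, no construction can do essentially better than doubling.

\begin{theorem}\label{thm:support}
Every support-based flexible map with $q$ cases and $n$ features satisfies
\[
n\ \ge\ 2N+\frac{N}{2^q-1}-4\log N-4 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:support}. For a basis the bound gives $2^q>N/(4\log N+3)$. Together with Theorem~\ref{thm:upper}, this shows that the least number of cases in a support-based flexible basis is $(1+o(1))\log N$. If $N\ge2$ and $2^q\le N/(16\log N)$, the surplus is at least $N/2^{q+1}$, so the least surplus is $\Theta(N/2^q)$.

A general test can pass an arbitrary closed invariant set to the next case. We show that this set must still carry a cohomology class of high degree. Write $\alpha_p(x)$ for the number of nonzero digits of $x$ in base $p$.

\begin{theorem}\label{thm:general}
Every flexible map with at most $2N$ features has
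\begin{equation}\label{eq:digits}
q\ \ge\ \alpha_p\bigl(N-\lfloor N/p\rfloor\bigr)-1
\end{equation}
cases, for every prime $p$. Consequently:
\begin{enumerate}
\item[(a)] $q\ge\log N-2$ whenever $N+2$ is a power of two;
\item[(b)] $q\ge(\frac12-o(1))\log N$ for a set of $N$ of density one;
\item[(c)] $q=\Omega\bigl((\log N/\log\log N)^{1/3}\bigr)$ for all large $N$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:general}.

\section{Conclusion and Limitations}
The output size of Flusser's basis can be kept on all patterns with $\log N+O(1)$ cases. This is asymptotically optimal for tests of which moments vanish. For arbitrary continuous tests it is optimal up to an additive constant for infinitely many $N$, and up to a factor $2+o(1)$ for almost all $N$. We have not proved a logarithmic lower bound for arbitrary tests and every $N$.

Our notion of a basis concerns the output size. On the later, lower-dimensional cases the features need not be independent. We treat one moment per type and exact tests, and we make no claim about conditioning near the boundary of a case or about accuracy in trained networks.

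\section{Related Work}
\paragraph{Moment Invariants.} The question comes from the flexible basis~\cite{bujack} and from the contrast between the B\'ezout map and the minimal discriminative map in~\cite{karella}, whose normalizers we use. Domokos~\cite{domokos} characterizes separating sets of monomials for diagonalizable groups by a condition on each support.

\paragraph{Short Separating Maps.} Generic linear projection is the standard way to shorten a separating map~\cite{cahill,dym}. Lemma~\ref{lem:share} combines it with the usual shrinking of a vector bundle into a tubular neighborhood, so that only the reference moments are counted twice. The antidiagonal sums in Proposition~\ref{prop:poly} go back to Hopf's embeddings of projective spaces~\cite{hopf}. Proposition~\ref{prop:normalize} is a routine obstruction of the kind studied for canonicalization by Dym, Lawrence and Siegel~\cite{dls}.

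\paragraph{Topological Lower Bounds.} Counting the branchings of an algorithm is Smale's topological complexity~\cite{smale}. Hopkins~\cite{hopkins} studied minimal atlases of projective spaces. Charts are open, whereas our cases may drop in dimension, and this drop drives the construction. The obstructions we apply to a single case are classical: Thom's condition on Steenrod operations~\cite{thom}, and integrality in the manner of Atiyah and Hirzebruch~\cite{ah}. Non-embedding theorems were applied to phase retrieval in~\cite{hmw}. Our lower bounds come from iterating these obstructions along a chain of closed sets.

\appendix

\section{The Doubling Construction}\label{app:upper}
For $R\subseteq[N]$ define, with $p$ ranging over all primes,
\[
Y(R)=\bigcup_p\{m:\ m_k=0\text{ for all }k\in R\text{ with }p\nmid k\},\qquad
e(R)=\min_p\#\{k\in R:\ p\nmid k\}.
\]
The set $Y(R)$ is a union of coordinate subspaces, it shrinks as $R$ grows, and $Y(\emptyset)=\C^N$. A pattern lies outside $Y(R)$ exactly when its restriction to $R$ is asymmetric. A pattern in $Y(R)$ has at least $e(R)$ vanishing moments in $R$.

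\subsection{Ordering the Reference Moments}
We use a standard sieve bound~\cite[Ch.~III.6]{tenenbaum}: there is $0<c_0\le1$ such that, for $2\le z\le\sqrt N$, at least $c_0N/\ln z$ elements of $[N]$ have no prime factor $\le z$.

\begin{lemma}\label{lem:order}
There is a constant $C_0$ such that, for all large $N$, the set $[N]$ has an ordering that begins with $1$ and two primes, and whose initial segments $R_b$ of length $b\ge3$ satisfy
\[
2e(R_b)\ge\min\Bigl\{N,\frac76b\Bigr\},\qquad 1-\frac{e(R_b)}b\le\frac1b+\frac{C_0b}N .
\]
\end{lemma}
\begin{proof}
First order $[N]$ by decreasing least prime factor, with $1$ in front. Let $z$ be the least prime factor of the $b$-th element. If $z>\sqrt N$, the first $b$ elements are $1$ and primes, so no prime divides two of them. For large $N$ this applies to $b=3$.

If $z\le\sqrt N$, then $b\ge c_0N/\ln z$, so $z\ge e^{c_0N/b}\ge(c_0N/b)^2/2$. Every prime dividing one of the first $b$ elements is at least $z$, and so divides at most $N/z$ of them. With $C_1=2/c_0^2$, in both situations a prime divides at most $1+C_1b^2/N$ of the first $b$ elements.

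Keep the first $b^*=\lfloor N/(24C_1)\rfloor$ elements, all of which are odd. Follow them by the remaining odd numbers in increasing order, and then by the even numbers in increasing order. Put $C_0=24C_1$. The second inequality was just proved for $b\le b^*$ and is trivial for $b>b^*$. For $3\le b\le b^*$ the first holds because $\frac13+\frac1{24}\le\frac5{12}$.

For $b>b^*$, the set $R_b$ is the union of $R_{b^*}$ and initial segments of the odd and of the even numbers. An odd prime therefore divides at most $(1+b/24)+(b/3+1)\le5b/12$ of its elements, if $N$ is large. As for the prime $2$, either $R_b$ contains no even number or it contains all $\lceil N/2\rceil$ odd ones. Hence $e(R_b)\ge\min\{7b/12,N/2\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
Fix an integer $0\le c\le N$. We show that surplus at most $2c$ is possible with
\begin{equation}\label{eq:count}
\log\frac N{c+1}+C'
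\end{equation}
or fewer cases, for an absolute constant $C'$. For bounded $N$, one case per support suffices. So assume that Lemma~\ref{lem:order} applies.

\paragraph{One step.} Let $R\subsetneq R'$. Apply Lemma~\ref{lem:share} to $Y(R)\setminus Y(R')$, with reference set $R'$ and $t=|R'|-e(R)$. It gives $2N-1+2(|R'|-2e(R))$ features. This set is therefore an admissible case if $|R'|\le2e(R)+c$. With reference set $[N]$ and $t=N-e(R)$, the same lemma shows that $Y(R)$ is an admissible last case if $2e(R)\ge N$.

\paragraph{The start.} Put $b_0=\max\{3,c\}$. If $c\ge3$, then $Y(\emptyset)\setminus Y(R_{b_0})$ is an admissible first case. Otherwise write $R_3=\{1,p,p'\}$. Use Flusser's basis on $m_1\ne0$. On the set where $m_1=0$ and $m_pm_{p'}\ne0$, use the $2N-2$ real features $m_k(\bar u/|u|)^k$, $k\ge2$, where $u$ is a B\'ezout normalizer of $\{p,p'\}$. Either way, at most two cases bring us to $Y(R_{b_0})$.

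\paragraph{The iteration.} As long as $2e(R_{b_s})<N$, put $b_{s+1}=2e(R_{b_s})$ and add the case $Y(R_{b_s})\setminus Y(R_{b_{s+1}})$. Then add the last case. By Lemma~\ref{lem:order},
\[
b_{s+1}=2(1-\eta_s)b_s,\qquad 0\le\eta_s\le\min\Bigl\{\frac5{12},\ \frac1{b_s}+\frac{C_0b_s}N\Bigr\}.
\]
The $b_s$ grow at least by the factor $7/6$ and stay in $[3,N]$. So $\sum\eta_s$ is bounded by an absolute constant, and $\prod(1-\eta_s)$ is bounded away from zero. Thus $N\ge b_s=\Omega(2^sb_0)$, which proves~\eqref{eq:count}.

Given $q$, take $c=\lfloor2^{C'-q}N\rfloor$. If $c\le N$, then~\eqref{eq:count} is at most $q$. If $c>N$, Lemma~\ref{lem:share} gives a single case with surplus $2N$. In both situations the surplus is at most $2^{C'+1}N/2^q$. Being an integer, it is zero once $2^q>2^{C'+1}N$. \qed

\section{Support-Based Tests}\label{app:support}

\subsection{The Cost of One Case}
\begin{lemma}\label{lem:K}
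Let $T\subseteq[N]$ and $j\ge0$ satisfy $|T|-j>N/2$. Let $O$ be the set of patterns in $V_T$ with at most $j$ vanishing moments in $T$. If $\Phi:O\to\R^{2r-1}$ is continuous, invariant and discriminative, then
\[
|T|+j\le r+2\log N .
\]
\end{lemma}
\begin{proof}
\emph{An equivariant map.} The set $O$ is open in $V_T$. Take $\gamma$ from Lemma~\ref{lem:sphere}, and let $\xi(m)=(\ii km_k)_k$ be the tangent vector to the orbit of $m$. For small $\varepsilon>0$, all $m$ in the image of $\gamma$ and all unit vectors $v\in V_T$, the patterns $m\pm\varepsilon v$ lie in $O$.

If moreover $v\perp\xi(m)$ in the real inner product, they lie in different orbits once $\varepsilon$ is small enough. Otherwise there are sequences $\varepsilon_l\to0$, $m^{(l)}\to m$ and unit vectors $v_l\perp\xi(m^{(l)})$ with
\[
g_{\theta_l}\odot(m^{(l)}+\varepsilon_lv_l)=m^{(l)}-\varepsilon_lv_l,\qquad 0<|\theta_l|\le\pi .
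\]
Since $m$ is asymmetric, $\theta_l\to0$. Then $-2\varepsilon_lv_l/\theta_l\to\xi(m)\ne0$, contradicting orthogonality. Hence
\[
G(z,v)=\Bigl(\Phi(\gamma(z)+\varepsilon v)-\Phi(\gamma(z)-\varepsilon v),\ \langle v,\xi(\gamma(z))\rangle\Bigr)\in\R^{2r}=\C^r
\]
has no zero on $X=S^{2j+1}\times S(V_T)$. It is invariant under simultaneous rotation of $z$ and $v$, and it is odd in $v$.

\emph{Integrality.} Let $\Gamma=S^1\times\Z/2$, where the second factor negates $v$. Its representation ring is $\Z[x^{\pm1},\sigma]/(\sigma^2-1)$. We use the following facts~\cite{segal}. For a complex representation $E$ and a compact $\Gamma$-space $B$, the kernel of $K_\Gamma(B)\to K_\Gamma(B\times S(E))$ is generated by the Euler class $\lambda_{-1}(E)$. This map is onto if $B$ is a point. The Euler class vanishes in $K_\Gamma(B)$ if there is an equivariant map $B\to E\setminus\{0\}$.

Applying the first two facts to the two spheres in $X$, and the third to $G$, gives
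\[
(1-\sigma)^r\in\Bigl((1-x)^{j+1},\ \prod_{k\in T}(1-\sigma x^k)\Bigr).
\]
Set $\sigma=-1$. It follows that the Taylor coefficients of $2^r/\prod_{k\in T}(1+x^k)$ at $x=1$ are integers up to order $j$.

\emph{Valuations.} Let $\val$ be the $2$-adic valuation and $\Delta=|T|+j-r$. Substitute $x=1+2t$ and put
\[
f_k=\frac{1+x^k}2=1+kt+\sum_{l\ge2}2^{l-1}\binom klt^l,\qquad \prod_{k\in T}f_k^{-1}=\sum_la_lt^l\in\Z[[t]].
\]
Integrality says that $2^{r-|T|-l}a_l\in\Z$ for $l\le j$. Thus $\val(a_{j-l})\ge\max\{0,\Delta-l\}$ for $0\le l\le j$.

Call an integer polynomial \emph{good} if its coefficient of $t^l$ has valuation at least $l/2$ for every $l$. Products of good polynomials are good. For even $k$, the polynomial $f_k$ is good. For odd $k$, the quotient $f_k/(1+t)=(1+x^k)/(1+x)$ lies in $\Z[2t]$ and is good. So $\prod_{k\in T}f_k=(1+t)^dQ$ with $Q$ good, where $d$ counts the odd elements of $T$. Note that $j<d\le\lceil N/2\rceil$. Comparing coefficients of $t^j$ in $(1+t)^{-d}=Q\prod f_k^{-1}$ gives
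\[
\val\binom{d+j-1}j\ \ge\ \min_{0\le l\le j}\Bigl(\frac l2+\max\{0,\Delta-l\}\Bigr)\ \ge\ \frac\Delta2 .
\]
By Kummer's theorem the left side counts the carries in a binary addition with sum $d+j-1\le N$, so it is at most $\log N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:support}}
Let $r=\lceil(n+1)/2\rceil\ge N$ and $w=r-N+\lfloor2\log N\rfloor+1$. We claim that for $0\le s\le q$ with $(2^s-1)w<N/2$, the set $Y_s$ contains some $V_T$ with $|T|=N-(2^s-1)w$.

This is clear for $s=0$. For $s\ge1$, take the set $T$ for $s-1$ and put $j=2^{s-1}w$. Then
\[
|T|-j=N-(2^s-1)w>N/2,\qquad |T|+j=N+w>r+2\log N .
\]
By Lemma~\ref{lem:K}, the set $O\subseteq Y_{s-1}$ is not contained in case $s$. So $Y_s$ contains a pattern with at least $|T|-j$ nonzero moments. As $Y_s$ is a union of coordinate subspaces, the claim follows.

Since $Y_q$ is empty, $(2^q-1)w\ge N/2$. Combining this with $w\le n/2-N+2\log N+2$ proves the theorem. \qed

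\section{Arbitrary Tests}\label{app:general}
Fix a prime $p$. Cohomology has coefficients in $\mathbb F_p$, and $H_c^*$ denotes \v Cech cohomology with compact supports. Let $P^i$ be the Steenrod power of degree $2i(p-1)$, with $P^i=\mathrm{Sq}^{2i}$ for $p=2$. It vanishes on classes of degree less than $2i$. Let $\chi$ be the conjugation of the Steenrod algebra, which reverses products. We use two classical facts, going back to Thom~\cite{thom} and Wu.

\begin{itemize}
\item[(T)] For a compact pair $(K,K')$ in $\R^n$, the operation $\chi(P^i)$ with values in $\check H^d(K,K')$ is zero if $2i>n-d$. Indeed, under Alexander duality it is the transpose of $P^i$ on $H^{n-d}(\R^n\setminus K',\R^n\setminus K)$.
\item[(W)] Let $\M$ be a smooth oriented manifold without boundary, and let $\tau$ be the Thom class of its normal bundle in a Euclidean space. If $\Theta$ is a product of operations $P^i$ and $\Theta\tau=\beta\tau$, then $\langle\chi(\Theta)u,[\M]\rangle=\langle u\beta,[\M]\rangle$ for all $u\in H_c^*(\M)$ of complementary degree.
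\end{itemize}

\subsection{The Cost of One Case}
\begin{lemma}\label{lem:step}
Let $Y'\subseteq Y$ be closed subsets of a manifold $\M$, and suppose that $Y\setminus Y'$ has a continuous injection into $\R^n$. Let $u\in H_c^{d-2i(p-1)}(\M)$ restrict to zero on $Y'$. If $2i>n-d$, then $\chi(P^i)u$ restricts to zero on $Y$.
\end{lemma}
\begin{proof}
The sequence $H_c^*(Y\setminus Y')\to H_c^*(Y)\to H_c^*(Y')$ is exact, so $u|_Y$ comes from $H_c^*(Y\setminus Y')$. It then comes from $H_c^*(U)$ for some open $U\subseteq Y\setminus Y'$ whose closure $K$ in $Y\setminus Y'$ is compact. We have $H_c^*(U)=\check H^*(K,K\setminus U)$, and the injection embeds this compact pair in $\R^n$. All these maps commute with Steenrod operations, so (T) gives the claim.
\end{proof}

\subsection{Proof of Inequality~\eqref{eq:digits}}
Let $\M$ be the manifold of asymmetric orbits, of dimension $D=2N-1$. The asymmetric patterns form a principal circle bundle over $\M$. Let $L$ be the associated line bundle and $\omega=c_1(L)\in H^2(\M)$. Then
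\[
T\M\oplus\R\cong L\oplus L^{2}\oplus\dots\oplus L^{N},
\]
so $\M$ is oriented. For $j<N/2$, Lemma~\ref{lem:sphere} gives a map $\C\mathrm P^j\to\M$ that pulls $\omega$ back to a generator. Hence $\omega^j\ne0$ for $j<N/2$.

The total Steenrod power multiplies the Thom class of $L^k$ by $1+k^{p-1}\omega^{p-1}$. It therefore multiplies $\tau$ by $(1+\omega^{p-1})^{-\nu}$, where $\nu=N-\lfloor N/p\rfloor$. Thus
\begin{equation}\label{eq:P}
P^i(\omega^j\tau)=\binom{j-\nu}i\,\omega^{j+i(p-1)}\tau .
\end{equation}

Let $a_1<\dots<a_\ell$ be the positions of the nonzero digits of $\nu$ in base $p$, and suppose that $q\le\ell-2$. Put
\[
i_s=p^{a_s},\qquad j_0=0,\qquad j_s=(p-1)(i_1+\dots+i_s).
\]
Since digits are at most $p-1$, we have $(\nu\bmod i_s)\le j_{s-1}<i_s$. Lucas' theorem gives $\binom x{p^a}\equiv\lfloor x/p^a\rfloor\pmod p$ for every integer $x$, so
\[
\binom{j_{s-1}-\nu}{i_s}\equiv-\lfloor\nu/i_s\rfloor\not\equiv0\pmod p .
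\]
By~\eqref{eq:P}, the operation $\Theta=P^{i_q}\cdots P^{i_1}$ sends $\tau$ to a nonzero scalar times $\omega^{j_q}\tau$. Moreover $j_q<i_{q+1}\le i_\ell/p\le N/2$, so $\omega^{j_q}\ne0$. By Poincar\'e duality and (W), there is $u_q\in H_c^{D-2j_q}(\M)$ with $\chi(\Theta)u_q\ne0$.

Define $u_{s-1}=\chi(P^{i_s})u_s$ for $s=q,\dots,1$. This class has degree $D-2j_{s-1}$, and $u_0=\chi(\Theta)u_q\ne0$. Let $\bar Y_s\subseteq\M$ be the closed set of asymmetric orbits in $Y_s$. The map $\Phi_s$ induces a continuous injection of $\bar Y_{s-1}\setminus\bar Y_s$ into $\R^n$. Since $n\le D+1$,
\[
2i_s\ge2j_{s-1}+2>n-(D-2j_{s-1}).
\]
The class $u_q$ vanishes on $\bar Y_q=\emptyset$. By Lemma~\ref{lem:step} and descending induction, $u_s$ vanishes on $\bar Y_s$ for every $s$. For $s=0$ this says $u_0=0$, a contradiction. Hence $q\ge\ell-1$. \qed

\subsection{Finding Many Nonzero Digits}
For (a) and (b) take $p=2$, so that $\nu=\lceil N/2\rceil$. If $N=2^k-2$, then $\alpha_2(\nu)=k-1$, which gives (a). By the law of large numbers, $\alpha_2(\nu)=(\frac12+o(1))\log N$ on a set of density one, which gives (b).

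For (c) we choose $p$ depending on $N$, using the divided-difference method for integer points near a curve (see~\cite{huxley}). Let $N$ be large and put
\[
K=\Bigl\lfloor\tfrac12(\ln N/\ln\ln N)^{1/3}\Bigr\rfloor,\qquad X=N^{1/K},\qquad \nu_p=N-\lfloor N/p\rfloor .
\]
By the prime number theorem and pigeonhole, some subinterval of $[X,2X]$ of length $H=O(K\ln X)=O(\ln N)$ contains $2K$ primes. Our choice of $K$ gives $H^{K^2}\le X$ and $2^K=X^{o(1)}$. We show that $\alpha_p(\nu_p)>K/12$ for one of these primes, which proves (c).

Suppose not. Call $j\in\{3,\dots,K\}$ \emph{blank} for $p$ if the base-$p$ digits of $\nu_p$ in positions $j-3$, $j-2$ and $j-1$ vanish. Each of the primes has at least $K-2-K/4\ge K/2$ blank values. So some $j$ is blank for at least $K$ of them. For these primes, the function
\[
f(x)=N\bigl(x^{-j}-x^{-j-1}\bigr)
\]
takes a value within $X^{-3}$ of an integer. This is because both the fractional part of $\nu_p/p^j$ and the difference $\nu_p/p^j-f(p)$ lie in $[0,p^{-3})$.

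Let $s=K+2-j\le K-1$, choose $s+1$ of these primes $p_0,\dots,p_s$, and form the divided difference
\[
\delta=\sum_i\frac{f(p_i)}{\prod_{l\ne i}(p_i-p_l)} .
\]
It lies within $KX^{-3}$ of a fraction with denominator $\prod_{i<l}|p_i-p_l|\le H^{K^2}\le X$. So either $|\delta|\le KX^{-3}$ or $|\delta|\ge1/(2X)$. On the other hand, $\delta=f^{(s)}(y)/s!$ for some $y\in[X,2X]$, and hence
\[
|\delta|=X^Ky^{-K-2}\left|\binom{K+1}s-\frac1y\binom{K+2}s\right|=X^{-2+o(1)} .
\]
This contradiction completes the proof of Theorem~\ref{thm:general}. \qed

\end{document}
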